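# Truth or Regret: A Threshold for Universally Truthful Online Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chawla, Devanur, Kulkarni and Niazadeh combine $n$ truthful scheduling mechanisms into one universally truthful mechanism whose regret over $T$ time slots grows as $\sqrt{T\log n}$. They require the given mechanisms to be order respecting, meaning that no job's outcome depends on the jobs that come after it. We show that without this requirement, sublinear regret can be impossible.

We work in the clairvoyant setting, with individual rationality and no subsidies. For every sufficiently large $k$, we construct $n$ truthful mechanisms against which every universally truthful mechanism has regret $\Omega(\min\{T,k\log n\})$ on instances with at most $k$ arrivals per slot. In particular, two mechanisms force linear regret when $k=T$. The construction uses one machine, job lengths at most two, and windows of at most six slots. The learner may preempt, postpone its decisions, and discriminate by job identity.

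Conversely, for fixed capacity, window length and value range, any $n$ deterministic truthful mechanisms can be combined universally truthfully with regret $O(\min\{k\sqrt{T\log n},\,(k\log n)^{1/3}T^{2/3}\})$. In the setting of the lower bound, sublinear regret can therefore be guaranteed if and only if $k\log n=o(T)$.

## 1 Introduction

We study whether a cloud provider that has several truthful scheduling mechanisms can do nearly as well as the best of them while remaining truthful. Jobs arrive over time and may misreport their arrival, deadline, length and value. The provider wants to maximize social welfare.

Chawla et al. (2017) introduced this question. For $m$ machines, deadlines within $d_{\max}$ of arrival, and values per unit of length at most $v_{\max}$, they obtain regret $O(mv_{\max}\sqrt{Td_{\max}\log n})$ against $n$ truthful, order respecting mechanisms. Their mechanism is truthful for every outcome of its coins, that is, *universally* truthful. They also prove an $\Omega(\sqrt T)$ lower bound that makes no use of incentives. In their setting, truthfulness is thus essentially free.

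**Beyond order respecting mechanisms.** Posted prices are order respecting, but a second-price auction among the jobs that arrive in the same slot is not. The restriction matters only for incentives. An algorithm that ignores incentives can start copying any mechanism after idling for $d_{\max}$ slots, which suffices for regret of order $\sqrt T$. One might therefore expect a better switching procedure to remove the restriction.

*We show that no universally truthful procedure can remove it. For every large $T$ there are two truthful single-machine mechanisms against which every universally truthful mechanism has regret $\Omega(T)$, on instances with at most $T$ arrivals per slot. We also show that, for two mechanisms and fixed $d_{\max}$, linear regret requires $\Omega(T)$ arrivals in some slot.*

The benchmark mechanisms in our construction charge nothing, never preempt, and fix each job's schedule in the slot of its arrival. They depart from the order respecting property only by looking at the other arrivals of that slot. Promptness implies the order respecting property when simultaneous arrivals are handled one at a time. Our result shows that this convention is essential to the guarantee of Chawla et al. for prompt mechanisms.

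**Challenges.** The learner sees every report and can simulate every benchmark, so nothing can be hidden from it. Indeed, a non-truthful online algorithm has zero regret on our instances. The obstacle must come from incentives and must last for $\Omega(T)$ slots, although every job leaves within six. It must also withstand a learner that uses job identities, for example by excluding a random set of jobs in advance. Our upper bound shows that such devices are powerful.

**Our techniques.** Suppose a mechanism would serve a job with window $[s,s+5]$, but not with window $[s-1,s+4]$. Truthfulness then forces it to give the job slot $s+5$. On one machine, no two jobs can be in this position on the same input.

We surround each job with a crowd of nearly identical jobs, which makes this constraint very restrictive. If $k$ jobs arrive per slot, the probability that a given job would be served can grow by only $O(1/k)$ per slot. A choice forced on the learner in the first slot therefore binds it for $\Omega(k)$ slots. A parity gadget prevents it from profitably serving a member of the crowd instead.

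For the upper bound, we attempt a switch only when the identities of the pending jobs satisfy a random checksum. At most one pending job could then profit from arriving later, and we give it that benefit without its having to lie.

**Related work.** Emek et al. (2020) extend the framework of Chawla et al. to a broad class of pricing policies, with buyers again served one at a time. Their linear lower bound for general decision processes comes from states that cannot be reached. The nearly linear lower bound of Feige et al. (2017) for stateful policies comes from states that cannot be observed. Neither involves incentives.

Lavi and Nisan (2015) rule out good deterministic truthful schedulers against the offline optimum, whereas our benchmarks are themselves online and truthful. In pay-per-click auctions, deterministic truthfulness raises regret from order $\sqrt T$ to order $T^{2/3}$ (Babaioff et al., 2009; Devanur and Kakade, 2009).

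We borrow three ideas. The benefit of occasionally choosing two winners instead of one is known from impartial selection (Alon et al., 2011; Bjelde et al., 2017). Our crowds come from a triangle-free intersection graph of lines with small independence number. We build it with the deletion method of Erdős (1959) and the containers of Kleitman and Winston (1982), in the manner of Tomon (2023, 2026); see also Davies (2021). Our checksum is a randomized version of the codes of Graham and Sloane (1980).

**Scope.** The lower bound uses one machine and purpose-built benchmarks, and it does not cover mechanisms that are truthful only in expectation. Our bounds determine when regret is sublinear, but leave its exact order below that threshold open.

**Outline.** Section 2 gives the model. Section 3 proves the upper bound. Section 4, which can be read independently of Section 3, proves the lower bound and the threshold. One combinatorial lemma is deferred to Appendix A.

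## 2 Model and definitions

### 2.1 The online job scheduling problem

There are $m$ machines and slots $1,\dots,T$. Each job $j$ has a distinct public *name*, which is a positive integer, and a private type $(a_j,d_j,l_j,v_j)$. The type satisfies
$$1\le a_j\le d_j\le\min\{a_j+d_{\max},T\},\qquad l_j\in\{1,\dots,\ell_{\max}\},\qquad v_j\in[0,v_{\max}].$$
The job's *window* is $[a_j,d_j]$ and its *worth* is $v_jl_j$. It is *served* if it runs in at least $l_j$ slots of its window. Its utility is its worth if it is served and zero otherwise, minus its total payment. A job may report any type whose arrival is at least $a_j$.

In slot $t$, a deterministic *online mechanism* runs at most $m$ jobs whose reported windows contain $t$. Its choice depends only on the names and reports that have arrived by $t$. Payments may depend on the entire input. The welfare $W(\mathtt{ALG},\mathcal J)$ is the total worth of the jobs that $\mathtt{ALG}$ serves on instance $\mathcal J$.

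**Truthfulness.** We call a deterministic mechanism *truthful* if payments are nonnegative and, whatever the other jobs report, a job's true report maximizes its utility and makes it nonnegative. A randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins.

**Regret.** Given deterministic truthful mechanisms $\mathtt{ALG}_1,\dots,\mathtt{ALG}_n$ with $n\ge2$, define
$$\mathrm{Reg}_k(\mathtt{ONL})=\sup_{\mathcal J}\Big(\max_i W(\mathtt{ALG}_i,\mathcal J)-\mathbf E\big[W(\mathtt{ONL},\mathcal J)\big]\Big).$$
The supremum is over instances with at most $k$ arrivals in each slot. The learner $\mathtt{ONL}$ knows the given mechanisms and all parameters, including $k$. Truthfulness is required on all inputs.

### 2.2 Learning from expert advice

We use the following result in the form quoted by Chawla et al.

**Theorem 2.1 (Kalai and Vempala, 2005).** *Consider $n$ experts over $T'$ rounds, with rewards in $[0,R]$ that are fixed in advance and revealed after each round. Suppose each change of expert costs $C$. There is an algorithm $\mathtt{Expert\text{-}ALG}(C)$ whose expected regret, including switching costs, is $O(\sqrt{R(R+C)T'\log n})$.*

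## 3 Combining arbitrary truthful mechanisms

In this section we write $D=d_{\max}$ and assume $1\le D\le T$.

**Theorem 3.1.** *For any $n$ deterministic truthful online mechanisms and any $k\ge1$, there is a universally truthful online mechanism with*
$$\mathrm{Reg}_k\le O\Big(mv_{\max}\min\big\{kD^{3/2}\sqrt{T\log n},\ (kD^2\log n)^{1/3}T^{2/3}\big\}\Big).$$

### 3.1 Truthful switching

We first show how to start following a truthful mechanism $B$ at time $t$, without using any earlier slot. A job *straddles* $t$ if its report satisfies $a<t\le d$. Let $S$ be the set of jobs that straddle $t$.

The construction has two parameters, an integer $M\ge2$ and a time $t^+\in\{t+D,\infty\}$. Independently and uniformly, draw $r\in\mathbb Z_M$ and a hash value $f(j)\in\mathbb Z_M\setminus\{0\}$ for each name $j$. Write $\Sigma(A)=\sum_{j\in A}f(j)$. A job $j$, straddling or not, *passes* if $\Sigma(S\setminus\{j\})=r$.

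**Definition 3.1.** The mechanism $\mathtt{Enter}(B,t)$ proceeds as follows.

1. If $\Sigma(S)=r$, set $S^*=S$. Otherwise, if exactly one $j\in S$ passes, set $S^*=S\setminus\{j\}$. In every other case, reject all jobs.
2. Say that job $j$ *collides* if $f(j)=f(i)$ for some $i\in S^*$. Set $t_j=t^+$ if $j$ collides, and $t_j=t$ otherwise. Call $j$ *released* if its reported deadline is at least $t_j$.
3. Simulate $B$ on all jobs, replacing the reported arrival $a_j$ of each released job by $\max\{a_j,t_j\}$.
4. A job that passes and is released receives its slots and payment from the simulation. Every other job receives and pays nothing.

This mechanism uses no slot before $t$. Since $S$ is known by then, it can be run online.

**Design choices.** Rejected jobs stay in the simulation because deleting them could change the behavior of $B$ forever. A straddling job that would be admitted by arriving later must be admitted now. The checksum ensures that there is at most one such job, and that its report does not affect how other reports are modified.

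**Lemma 3.2.** *For every $f$ and $r$, $\mathtt{Enter}(B,t)$ is truthful.*

**Proof.** Fix a job $j$ and the other reports. The set $A=S\setminus\{j\}$ does not depend on the report of $j$. If $\Sigma(A)\ne r$, then $j$ receives and pays nothing under every report. So assume $\Sigma(A)=r$.

We claim that the outcome of $j$ is always the one computed with $S^*=A$. This is immediate if $j$ does not straddle $t$. If it does, then $\Sigma(S)=r+f(j)\ne r$, and $i\in S$ passes exactly when $f(i)=f(j)$. There are two cases.

- If no member of $A$ has hash $f(j)$, then step 1 sets $S^*=A$.
- Otherwise step 1 rejects $j$. With $S^*=A$ it would also be rejected, because it would collide and its reported deadline is less than $t+D\le t^+$.

We may therefore treat $t_j$ and the simulated reports of all other jobs as fixed. If the true deadline of $j$ is less than $t_j$, no report gives it a slot in its window, and its true report costs nothing.

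Otherwise its true report is simulated as $\theta=(\max\{a_j,t_j\},d_j,l_j,v_j)$. Any other report is either rejected or simulated as a legal misreport of $\theta$. All slots that $j$ can obtain are at least $t_j$, so its utility agrees with that of type $\theta$. The truthfulness of $B$ completes the proof. ∎

We say that $\mathtt{Enter}(B,t)$ *succeeds* if $\Sigma(S)=r$ and step 3 changes no report.

**Lemma 3.3.** *Success is determined by the coins and the reports that arrive before $t+D$. On an instance with at most $k$ arrivals per slot, the following hold.*

*(a) If $t^+=t+D$ and $M=2(kD)^2+1$, success has probability at least $1/(2M)$. Upon success, every job with deadline at least $t+D$ receives the same outcome as in $B$.*

*(b) If $t^+=\infty$, success has probability $1/M$ and is independent of $f$. Given success, each job with deadline at least $t+D$ receives the same outcome as in $B$ with probability at least $1-kD/(M-1)$.*

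**Proof.** The event $\Sigma(S)=r$ has probability $1/M$ for every $f$. Suppose it occurs. The members of $S$ collide and are not released, so their reports are unchanged. Hence a report changes only when $t^+=t+D$ and a colliding job straddles $t+D$. This proves the first assertion.

A job with deadline at least $t+D$ lies outside $S$, so it passes. Since $|S|\le kD$, it collides with probability at most $kD/(M-1)$. This proves (b).

In case (a), every such job is released. At most $kD$ of them straddle $t+D$, and the probability that one of these collides is at most $(kD)^2/(M-1)=1/2$. ∎

### 3.2 Reduction to experts with switching costs

We follow the reduction of Chawla et al., except that we repeat a switch until it succeeds. Fix either choice of parameters in Lemma 3.3. Let $\pi$ be the stated lower bound on the success probability. Let $\delta=0$ in case (a) and $\delta=kD/(M-1)$ in case (b).

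Divide time into blocks of $2D$ slots. The reward of expert $i$ in a block is the total worth of the jobs that $\mathtt{ALG}_i$ serves and whose deadlines lie in the block. It is known when the block ends and is at most $R=3Dmv_{\max}$.

**Definition 3.2.** The combined mechanism runs $\mathtt{Expert\text{-}ALG}(R/\pi)$ on these rewards. At the first slot $s$ of each block, it obtains a recommendation $i$. It opens a new *session*, consisting of $\mathtt{Enter}(\mathtt{ALG}_i,s+D)$ with fresh coins, in any of three cases:

- this is the first block;
- the recommendation has changed;
- a session was opened in the previous block and did not succeed.

Every session is simulated on the entire input. A job receives its outcome from the last session opened at or before its reported arrival.

**Proof of Theorem 3.1.** If consecutive sessions open at $s$ and $s'$, the jobs assigned to the first use only slots in $[s+D,s'+D-1]$. Thus the schedule is feasible.

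For truthfulness, fix all coins and a job with true arrival $a$. Its report does not influence which sessions open by time $a$. By Lemma 3.2, it cannot gain from a report assigned to the same session as its true report. A session opened after $a$ offers only slots after $a+D$, which are useless to it.

For regret, consider a block in which no session opens. The current session has succeeded, follows the recommended expert, and was opened at least $2D$ slots before the block. It therefore handles every job whose deadline is in the block, and Lemma 3.3 applies to these jobs. In case (b), the times of the openings are independent of all hash values. So in either case we collect, in expectation, at least a $1-\delta$ fraction of the recommended expert's reward.

In a block with an opening we lose at most $R$. The recommendations do not depend on the sessions' coins. Hence the initial recommendation and each later change cause at most $1/\pi$ openings in expectation. Theorem 2.1 gives
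$$\mathrm{Reg}_k\le mv_{\max}\cdot O\Big(\sqrt{DT\log n/\pi}+D/\pi+\delta T\Big).$$
The middle term can be dropped, because regret never exceeds $mv_{\max}T$ and $\min\{T,D/\pi\}\le\sqrt{DT/\pi}$.

Case (a) gives the first bound of the theorem. The second is trivial if $\log n\ge T$. Otherwise it follows from case (b) with $M=1+\lceil(k^2DT/\log n)^{1/3}\rceil$. ∎

## 4 Lower bounds

**Theorem 4.1.** *Let $m=1$, $d_{\max}\ge5$, $\ell_{\max}\ge2$, $T\ge18$, $k\ge2500$ and $n\ge2$. There are at most $n$ deterministic truthful online mechanisms against which every universally truthful online mechanism has*
$$\mathrm{Reg}_k\ \ge\ \frac{v_{\max}}{64}\min\left\{\Big\lfloor\frac{T-5}{13}\Big\rfloor,\ \Big\lfloor\frac k{2500}\Big\rfloor\lfloor\log_2n\rfloor\right\}.$$
*These benchmark mechanisms charge nothing, are non-preemptive, and fix the schedule of each job in the slot of its arrival.*

Together with Theorem 3.1, this gives the threshold.

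**Corollary 4.2.** *Fix $m=1$, $d_{\max}\ge5$, $\ell_{\max}\ge2$ and $v_{\max}>0$. Let $k\ge2500$ and $n\ge2$ depend on $T$. Universally truthful mechanisms can guarantee $\mathrm{Reg}_k=o(T)$ against every family of $n$ deterministic truthful online mechanisms if and only if $k\log n=o(T)$.*

In the proof we normalize $v_{\max}=1$.

### 4.1 The instance

The crowds are drawn from a special set system. Let $q=k^{10}$, and let $\Lambda$ be a set of $k$ names. A *view* is a pair $(j,x)$, where $j\in\Lambda$ and $x:\Lambda\setminus\{j\}\to[q]$ is injective. It represents the reports that $j$ faces from the other members of $\Lambda$.

Two views $(i,x)$ and $(j,x')$ *clash* if $i\ne j$ and $x,x'$ are restrictions of a common map $\Lambda\to[q]$. For a family $\mathcal F$ of $(k-1)$-subsets of $[q]$, an *$\mathcal F$-view* is a view $(j,x)$ in which the image of $x$ belongs to $\mathcal F$. The next lemma is proved in Appendix A.

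**Lemma 4.3.** *For every $k\ge5$ there is a nonempty family $\mathcal F$ of $(k-1)$-subsets of $[q]$ such that:*

*(a) every $k$-subset of $[q]$ contains at most two members of $\mathcal F$;*

*(b) every clash-free set of $\mathcal F$-views contains at most a $12/k$ fraction of all $\mathcal F$-views.*

Fix this family. Let $h=\lfloor k/2500\rfloor$, and let $p$ be the minimum in Theorem 4.1. Divide the first $13p$ slots into $p$ *periods* of 13 slots. The seventh slot of a period is its *hole*. Group the periods into *epochs* of $h$ consecutive periods, the last possibly shorter. There are at most $\lfloor\log_2n\rfloor$ epochs. The first slot of an epoch is its *key slot*.

**Long jobs.** A job is *long* if its length is two. Write $I_s=[s,s+5]$ and $Y=500k$. A long job arriving at $s$ is *standard* if its window is $I_s$ and its worth is either $1/2$ or
$$\frac12+\frac{(x-1)Y+y}{1000\,qY}\qquad\text{for some }x\in[q],\ y\in[Y].$$
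In the first case its *code* is $0$. In the second case its code is $x$ and its *mask* is $y$. All these worths lie in $[0.5,\,0.501]$.

The random instance contains the following standard jobs. All random choices are independent.

- At each key slot, three jobs arrive. Their codes form a uniformly random 3-subset of $\{1,2,3,4\}$.
- At every other slot $s\le13p$, a *crowd* of $k-1$ jobs arrives. Their codes form a uniformly random member of $\mathcal F$.
- At each hole, one further job arrives, with code $0$. We call it the *target*.

The long jobs receive their names through a uniformly random bijection from a fixed set. Each of these names has a uniformly random mask in $[Y]$, which its job uses unless it is a target.

The *sign* $b_u$ of a hole $u$ is $+1$ if the masks of the six crowds arriving in $[u-5,u]$ have an even sum, and $-1$ otherwise. Since $Y$ is even, each sign is uniformly distributed.

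**Unit jobs.** The remaining jobs have length one and worth one. Their names are fixed by their arrival slots.

- A *filler* with window $[t,t]$ arrives at each of the first six slots $t$ of a period, and at each $t\in[13p+1,13p+5]$.
- For each hole $u$, a job with window $[t,t+1]$ arrives at each $t\in[u+1,u+5]$. These five jobs form a *train*.
- A *test job* with window $[u+6,u+6]$ arrives if and only if $b_u=-1$.

At most $k$ jobs arrive in any slot. A long job can be served in slots $u$ and $u+1$ by delaying the train. This gains about $1/2$ if $b_u=+1$. If $b_u=-1$, it also costs a unit job, for a net loss of about $1/2$.

### 4.2 The benchmark mechanisms

There is one mechanism $\mathtt{ALG}_\sigma$ for each string $\sigma$ with one bit per epoch. A set of long jobs arriving together *matches* a family of sets if all the jobs are standard, and their codes are distinct and form a member of the family. A set of long jobs arriving at $s\le13p$ is *regular* if it matches the family in this table.

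| Slot $s$ | Family |
|---|---|
| key slot of an epoch whose bit is 0 | $\{\{2,3,4\},\{1,3,4\}\}$ |
| key slot of an epoch whose bit is 1 | $\{\{1,2,4\},\{1,2,3\}\}$ |
| hole | $\{X\cup\{0\}:X\in\mathcal F\}$ |
| any other slot | $\mathcal F$ |

Every regular set is *inviting*. At a hole $s$, a set is also inviting if it matches $\mathcal F$ and its masks, together with those of the long jobs that arrived in $[s-5,s-1]$, have an even sum. This condition will be evaluated only when those earlier arrivals were regular.

**Definition 4.1.** The mechanism $\mathtt{ALG}_\sigma$ maintains a *gate*, which is initially open and never reopens once closed. In each slot $s$ it does the following.

1. Process the arriving jobs of length one in order of name. Reserve for each the earliest unreserved slot of its window, if there is one.
2. Close the gate if $s>13p$ or if fewer than four slots of $I_s$ are unreserved.
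3. If the gate is open, *invite* each arriving long job for which the set of all *other* long jobs arriving at $s$ is inviting. In order of name, reserve for each invited job the earliest two unreserved slots of its window, if there are two.
4. Close the gate unless the set of all long jobs arriving at $s$ is regular.

Arriving jobs that get no reservation are rejected. There are no payments.

At every moment, the reserved slots from $s$ onward form an initial segment of $s,s+1,\dots$. The mechanism is therefore non-preemptive.

**Lemma 4.4.** *Each $\mathtt{ALG}_\sigma$ is truthful.*

**Proof.** We first show that at most two jobs are invited in a slot, and that if two are invited, both are standard. If at least two are invited, every arriving long job belongs to an inviting set and is thus standard. The slot and the number of arriving long jobs determine which family must be matched after one job is deleted.

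If two jobs have the same code, the deleted job must be one of them. Otherwise the codes form a set one element larger than the members of the family. Such a set contains at most two members: this follows from Lemma 4.3(a), or at a key slot from the fact that the family has only two members.

Now fix a job $j$ with true window $[a,d]$. As there are no payments, it suffices to show that if some report serves $j$, then so does the true report. No report of $j$ affects the slots before $a$, and no report serves a job of length greater than two.

Suppose $j$ has length one and is rejected when truthful. Then all of $[a,d]$ is reserved for earlier arrivals and for jobs of length one that arrive at $a$ with smaller names. These reservations do not depend on the report of $j$, so no report serves it.

Suppose $j$ is long and some report serves it. That report has length two, so steps 1 and 2 of slot $a$ run as they do under the true report. After these steps, the gate must be open and $[a,d]$ must contain two unreserved slots.

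Moreover, the other long jobs arriving at $a$ form an inviting set. If the reported arrival is $a$, this holds because $j$ was invited. If it is later, it holds because the gate survived step 4 of slot $a$.

Thus $j$ is invited when truthful. If it is the only invited job, it is served. Otherwise both invited jobs have window $I_a$, which has four unreserved slots, and both are served. ∎

Let $U$ be the number of unit jobs in the random instance.

**Lemma 4.5.** $\mathbf E[\max_\sigma W(\mathtt{ALG}_\sigma)]\ge\mathbf E[U]+p/4$.

**Proof.** Choose $\sigma$ so that the long jobs at every key slot form a regular set. Then the long jobs of every slot $s\le13p$ form a regular set.

While the gate is open, only targets can be invited. Outside holes, deleting a job leaves too few jobs. At a hole, deleting a crowd job leaves $k-1$ jobs, one of which has code $0$, and these do not match $\mathcal F$. The target at $u$ is invited exactly when $b_u=+1$.

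If $b_u=+1$, the target takes $u,u+1$ and the train takes $u+2,\dots,u+6$. If $b_u=-1$, every unit job of the period runs on arrival. In both cases nothing beyond $s+1$ is reserved at step 2 of slot $s$, so the gate stays open through slot $13p$. The welfare is $U+\frac12|\{u:b_u=+1\}|$. ∎

### 4.3 Consequences of truthfulness

Fix any deterministic truthful online mechanism $\mathtt{ONL}$. Let $\mathcal R$ be a set of named reports that does not use the name $j$. We say that $j$ *holds $I_s$ against $\mathcal R$* if, for every $w\in(1/2,2]$, it is served when it reports length two, window $I_s$ and worth $w$, and the other reports are $\mathcal R$. Since $\mathtt{ONL}$ is online, this depends only on the reports in $\mathcal R$ that arrive by $s+5$.

**Lemma 4.6.** *Fix $j$ and $\mathcal R$, and consider reports of length two.*

*(a) If a report with arrival at least $s$ obtains two slots of $I_s$ and pays at most $1/2$, then $j$ holds $I_s$.*

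*(b) If $j$ holds $I_s$, then every report with window $I_s$ and worth above $1/2$ pays at most $1/2$.*

*(c) For a fixed window, a job that is served remains served when its worth increases.*

**Proof.** For (a), a job with window $I_s$ and worth above $1/2$ gets positive utility from that report. Its true report must also give positive utility, so it is served.

For (b), all these reports are served, so by truthfulness they all pay the same amount. Since truthful utility is nonnegative, this amount is at most $w$ for every $w\in(1/2,2]$.

For (c), the job of higher worth gets positive utility by reporting the lower worth, so it is served when truthful. ∎

Fix a hole $u$, and let $\kappa$ be the key slot of its epoch. For $\kappa\le s\le u$, let $H_s$ be the event that the target of $u$ holds $I_s$ against all the other jobs of the random instance. The next lemma is the heart of the proof.

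**Lemma 4.7.** *For $\kappa<s\le u$, we have $\Pr[H_s\setminus H_{s-1}]\le12/k$.*

**Proof.** Condition on the masks of all names. Condition also on the names and codes of all long jobs other than the target of $u$ and the crowd of slot $s$. A set $\Lambda$ of $k$ names remains. The name of the target and the assignment of codes to the other names in $\Lambda$ form a uniformly random $\mathcal F$-view.

Let $\mathcal R_0$ consist of the jobs with names outside $\Lambda$ that arrive by $s+5$. The conditioning determines $\mathcal R_0$. Indeed, the crowd of slot $s$ can affect only the test job of a hole $u'\in[s,s+5]$, and that job arrives at $u'+6>s+5$. So $H_s$ and $H_{s-1}$ are determined by the view, and can be evaluated against $\mathcal R_0$ together with the crowd that the view describes.

Call a view *bad* if $H_s$ holds for it and $H_{s-1}$ does not. By Lemma 4.3(b), it suffices to show that no two bad views clash.

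Suppose that bad views $(i,x)$ and $(j,x')$, with $i\neq j$, extend to a common map $z:\Lambda\to[q]$. Form an input from $\mathcal R_0$ by adding, for each name $\lambda\in\Lambda$, a standard job arriving at $s$ with code $z(\lambda)$ and the mask of $\lambda$. On this input, $i$ and $j$ each face exactly the reports described by their own view.

Both jobs hold $I_s$ and have worth above $1/2$. Thus both are served, and each pays at most $1/2$ by Lemma 4.6(b). Since there is one machine, one of them does not run in slot $s+5$. That job obtains two slots in $[s,s+4]\subseteq I_{s-1}$. By Lemma 4.6(a) it holds $I_{s-1}$, so its view is not bad, a contradiction. ∎

**Lemma 4.8.** $\Pr[\,b_u=+1\text{ and the target of }u\text{ is served}\,]\le7/16$.

**Proof.** We first bound the probability of $H_\kappa$. Condition on all masks, and on the names and codes of all long jobs other than the target of $u$ and the three long jobs of slot $\kappa$. This fixes every sign and every other job.

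Let $\Lambda$ be the four remaining names. Condition further on the bijection $z:\Lambda\to\{1,2,3,4\}$ that gives the three jobs their codes and gives the target the missing code. The name of the target is still uniform in $\Lambda$.

Suppose $H_\kappa$ held for all four choices. Let all four names arrive at $\kappa$ as standard jobs with codes given by $z$. Then all four would be served, which requires eight slots in a window of six. Hence $H_\kappa$ has conditional probability at most $3/4$, and $\Pr[b_u=+1\text{ and }H_\kappa]\le3/8$.

A served target pays at most its worth $1/2$, so $H_u$ holds by Lemma 4.6(a). In that case either $H_\kappa$ holds, or $H_s\setminus H_{s-1}$ holds for some $\kappa<s\le u$. Since $u-\kappa\le13h$, Lemma 4.7 bounds the required probability by
$$\frac38+13h\cdot\frac{12}k\ \le\ \frac38+\frac{156}{2500}\ <\ \frac7{16}.\qquad∎$$

### 4.4 Welfare

It remains to show that the learner cannot compensate by serving other long jobs. Let $N_u$ be the number of long jobs that arrive in $[u-5,u]$ and are served by $\mathtt{ONL}$.

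**Lemma 4.9.** $\mathbf E[b_uN_u]\le7/16+0.012$.

**Proof.** The target contributes at most $7/16$ by Lemma 4.8. For the other jobs, condition on all names and codes. Fix one of the fewer than $6k$ crowd jobs arriving in $[u-5,u]$, and condition on every mask except its mask $y$.

This job's deadline precedes the test slot $u+6$. So up to its deadline, $y$ affects nothing in the input except its own worth. By Lemma 4.6(c), it is served for a final segment of the values $y\in[Y]$. The sign $b_u$ alternates with $y$, so the job contributes at most $1/Y$. The crowd jobs together contribute at most $6k/Y=0.012$. ∎

**Lemma 4.10.** *On every realization of the instance, $W(\mathtt{ONL})\le U+\frac12\sum_ub_uN_u+0.009p$.*

**Proof.** At most $(13p+5)/2\le9p$ long jobs are served. Rounding their worths down to $1/2$ changes the welfare by at most $0.009p$.

Consider the period with hole $u$. Suppose $L\ge N_u$ long jobs arrive in this period and are served, and select two slots used by each. Every selected slot is a filler slot, the hole $u$, or one of $u+1,\dots,u+6$. We count the unit jobs lost as a result.

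- Each selected filler slot leaves its filler unserved.
- The hole can be selected only if $N_u\ge1$.
- The train and the test job can use only the six slots $u+1,\dots,u+6$. There are five of these jobs if $b_u=+1$, and six otherwise.

We can therefore charge to this period at least $2L-\mathbf 1[N_u\ge1]-\mathbf 1[b_u=+1]$ unserved unit jobs. No job is charged to two periods.

Let $G_u$ be $L/2$ minus the number of jobs charged. The rounded welfare is at most $U+\sum_uG_u$, so it suffices to show $G_u\le b_uN_u/2$. If $L=0$, then $G_u\le0$. If $L\ge1$ and $N_u=0$, then $G_u\le1-3L/2<0$. If $N_u\ge1$, then for either sign,
$$G_u\le1+\mathbf 1[b_u=+1]-\tfrac32N_u\le\tfrac12b_uN_u.\qquad∎$$

**Proof of Theorem 4.1.** The benchmarks have the stated properties by Definition 4.1 and Lemma 4.4. By Lemmas 4.9 and 4.10, every deterministic truthful online mechanism has expected welfare at most
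$$\mathbf E[U]+p\Big(\frac7{32}+0.006+0.009\Big).$$
Averaging over coins gives the same bound for every universally truthful mechanism. By Lemma 4.5, its expected regret on the random instance is at least $p(1/32-0.015)\ge p/64$. Some realization of the instance gives at least this regret. ∎

## References

- N. Alon, F. Fischer, A. Procaccia and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011.
- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *EC*, 2009.
- A. Bjelde, F. Fischer and M. Klimm. Impartial selection and the power of up to two choices. *ACM Transactions on Economics and Computation*, 2017.
- S. Chawla, N. Devanur, J. Kulkarni and R. Niazadeh. Truth and regret in online scheduling. arXiv:1703.00484, 2017.
- J. Davies. Box and segment intersection graphs with large girth and chromatic number. *Advances in Combinatorics*, 2021.
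- N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- Y. Emek, R. Lavi, R. Niazadeh and Y. Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. arXiv:2005.01869, 2020.
- P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 1959.
- U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 2017.
- R. Graham and N. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 1980.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- R. Lavi and N. Nisan. Online ascending auctions for gradually expiring items. *Journal of Economic Theory*, 2015.
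- I. Tomon. Coloring lines and Delaunay graphs with respect to boxes. arXiv:2301.10129, 2023.
- I. Tomon. Geometric triangle-free graphs of large chromatic number. arXiv:2610.03517, 2026.

## A Deferred proof for the lower bound construction

**Proof of Lemma 4.3.** Set $g=k^9$ and $\rho=k^{-6}$, so that $q=kg$. Each $(k-1)$-subset of $[q]$ is the image of exactly $k!$ views. Let $V=k!\binom q{k-1}$ be the total number of views.

**Sampling and deletion.** Form $\mathcal F'$ by including each $(k-1)$-subset independently with probability $\rho$. Obtain $\mathcal F$ by deleting every member that lies in a $k$-set containing at least three members of $\mathcal F'$. Then (a) holds.

Given that a set is sampled, it is deleted with probability at most $q\binom{k-1}2\rho^2\le1/2$. The expected number of $\mathcal F$-views is therefore
$$\mathbf E\big[k!\,|\mathcal F|\big]\ge\rho V/2.\tag{1}$$

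Let $\alpha$ be the largest size of a clash-free set of $\mathcal F'$-views. We will show that $\mathbf E[\alpha]<6\rho V/k$.

**Grids.** A *grid* is a partition of $[q]$ into sets $Q_i$ of size $g$, indexed by $i\in\Lambda$. A view $(j,x)$ belongs to the grid if $x(i)\in Q_i$ for all $i\ne j$. A grid has $N=kg^{k-1}$ views. Their images are distinct, so they become $\mathcal F'$-views independently.

Fix a grid and a set $A$ of at least $2g^{k-1}$ of its views. For $z\in\prod_iQ_i$, let $n_z$ count the views in $A$ that are restrictions of $z$. Each view has $g$ such extensions, so the average of $n_z$ is $\mu=|A|/g^{k-1}\ge2$. Two clashing views have exactly one common extension. By convexity, the number of ordered clashing pairs in $A$ is
$$\sum_zn_z(n_z-1)\ \ge\ g^k\mu(\mu-1)\ \ge\ g|A|.$$
Thus some view in $A$ clashes with at least $g$ others in $A$.

**Containers.** Given a clash-free set $J$ of views of the grid, run the following procedure. Start with $P=\emptyset$ and with $A$ equal to all $N$ views. While $|A|\ge2g^{k-1}$, remove from $A$ a view with the most clashes in $A$, breaking ties by a fixed order. If this view belongs to $J$, add it to $P$ and also remove from $A$ all views that clash with it.

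At the end $J\subseteq P\cup A$, and we call $P\cup A$ a *container*. Each addition to $P$ removes more than $g$ views, so $|P|\le N/g\le g^{k-1}$. Hence a container has at most $3g^{k-1}$ views.

Running the procedure on $P$ in place of $J$ reproduces every step, so $P$ determines the container. The number of containers is therefore at most
$$\sum_{i\le N/g}\binom Ni\le(eg)^{N/g}.$$

Let $Z_c$ be the number of $\mathcal F'$-views in container $c$. It is a sum of independent indicators, so $\mathbf E[e^{Z_c}]\le\exp(3(e-1)\rho g^{k-1})$. By Jensen's inequality and $\rho g=k^3$,
$$\mathbf E\big[\max_cZ_c\big]\le\ln\sum_c\mathbf E[e^{Z_c}]\le\rho g^{k-1}\Big(\frac{1+9\ln k}{k^2}+3(e-1)\Big)<6\rho g^{k-1}=\frac{6\rho N}k.$$
The strict inequality uses $k\ge5$. Every clash-free set of $\mathcal F'$-views in this grid has size at most $\max_cZ_c$.

**Averaging over grids.** By symmetry, every view belongs to an $N/V$ fraction of all grids. So a clash-free set of $\alpha$ views meets the average grid in $\alpha N/V$ views. Taking expectations and using (1),
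$$\mathbf E[\alpha]<\frac{6\rho V}k\le\frac{12}k\,\mathbf E\big[k!\,|\mathcal F|\big].$$
Some outcome therefore satisfies $\alpha<\frac{12}k\,k!\,|\mathcal F|$. For this outcome $\mathcal F$ is nonempty, and (b) holds because $\mathcal F\subseteq\mathcal F'$. ∎
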